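# A short proof of the rate of convergence of deep convolutional neural network classifiers in an image deformation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary image classification is studied in a model where every image is a random deformation of one of two templates. Kohler and Sänger (2026) proved that in this model an over-parametrized convolutional neural network trained by projected stochastic gradient descent has misclassification probability of order $(\log n)^{3/2}/\sqrt n$. A short and self-contained proof of their theorem is given. It shows that training separates all $n$ sample points with a margin, and concludes by a counting argument. Under the same assumptions this yields the square of the known bound. With more networks in parallel it yields the rate $(\log n)/n$.

*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Convolutional neural networks, image deformation, margin, rate of convergence, stochastic gradient descent.

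## 1. Introduction

### 1.1. Image deformation

We work in the model of Chen, Langer and Schmidt-Hieber (2024). It is built from two templates $f_0,f_1:\mathbb R^2\to[0,\infty)$, neither identically zero, and a class $\mathcal A$ of bijections of $\mathbb R^2$. At resolution $d$, the value of a function $F$ at the pixel $(i,j)\in\mathbb Z^2$ is

$$\bar F_{i,j}=d^2\int_{[(i-1)/d,\,i/d]\times[(j-1)/d,\,j/d]}F(u,v)\,du\,dv .$$

A class $l\in\{0,1\}$, a deformation $A\in\mathcal A$ and a brightness $\eta>0$ are drawn independently, and one observes

$$X=\eta\cdot\big(\overline{f_l\circ A}_{\,i,j}\big)_{i,j=1,\dots,d},\qquad Y=2l-1. \tag{1}$$

We write $\mathcal Z$ for the set of all pairs $(x,y)$ of this form. The sample $\mathcal D_n$ consists of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and the goal is to predict $Y$ from $X$ and $\mathcal D_n$.

### 1.2. Results in Kohler and Sänger (2026)

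For convolutional neural networks (CNNs) which minimize the empirical risk, Chen, Langer and Schmidt-Hieber (2024) obtained the rate $(\log n)/n$. Kohler and Sänger (2026) treated a classifier $\hat C_n$ learned by stochastic gradient descent. Their Theorem 1 states that, under a separation condition and for large $n$,

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c_1\cdot R_n,\qquad\text{where}\quad R_n=\frac{(\log n)^{3/2}\cdot d^2\cdot\log d\cdot m\cdot(\log m)^2}{\sqrt n} \tag{2}$$

and $m$ is the size of a discretization of $\mathcal A$.

Their proof, the only one we know of, bounds the expected logistic loss. It compares the stochastic gradients with the gradient of this loss along the whole trajectory, using symmetrization and a contraction argument. It also needs a bound on the VC dimension of CNNs, a bound on the derivatives with respect to the inner weights, and inequalities which relate logistic loss to misclassification.

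### 1.3. Main results

We prove (2) without any of these tools. The proof has three parts.

1. With positive probability, a single randomly initialized network classifies all of $\mathcal Z$ correctly (Lemma 3).
2. Comparison with such networks shows that the average loss during training is a small fraction of $1/n$. Hence the trained network has a positive margin at *every* sample point (Theorem 2).
3. A convex combination of networks is close to an average of a few networks with rounded weights. A union bound over these averages turns the margin into a bound on the misclassification probability (Lemma 4).

The result is stronger than (2): the misclassification probability is of order $R_n^2$. Apart from elementary inequalities, the only result we use without proof is Hoeffding's inequality.

### 1.4. Discussion of related results

The use of deformed templates as filters, followed by a network which computes maxima, is due to Chen, Langer and Schmidt-Hieber (2024). Lemma 1 proves the version of their construction that we need. From Kohler, Krzyżak and Sänger (2025) and Kohler and Sänger (2026) we take the comparison with an average of well initialized networks, the control of the inner weights by a Lipschitz bound and the Cauchy–Schwarz inequality, and the observation that the weights move little during one pass through the data.

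The telescoping inequality in the proof of Theorem 2 is the regret bound of Zinkevich (2003). For linear classifiers on separable data, the route from a small logistic loss through margins to a rate of order $1/n$ was taken by Shamir (2021), see also Ji and Telgarsky (2018). The Euclidean margin bounds used there would here depend on the number of parallel networks, which is not bounded from above. Lemma 4 is instead the minimum margin bound of Breiman (1999), applied to a grid of networks. Its proof is the sampling argument of Schapire et al. (1998), whose basic idea goes back to Maurey (cf. Pisier (1981)). Sharp bounds of this type are given in Larsen and Schalburg (2025).

Our contribution is to show that the estimate of Kohler and Sänger has a margin at every sample point, so that these classical arguments suffice.

### 1.5. Notation

For vectors and arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^2)$. Put

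$$\sigma(z)=\max\{z,0\},\qquad T_1z=\max\{-1,\min\{1,z\}\},\qquad\varphi(z)=\log(1+e^{-z}).$$

The function $\varphi$ is positive, convex and strictly decreasing, with $|\varphi'|\le1$ and $\varphi(z)\le e^{-z}$. For $z\ge0$ we also have $\varphi(z)\ge e^{-z-1}$.

Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\|f_0\|_\infty$, $\|f_1\|_\infty$ and the constants $C_L$, $C_{\mathcal A}$, $c_5$ of Section 3.

### 1.6. Outline

Section 2 recalls the estimate, Section 3 states the result, and Section 4 contains the proofs.

## 2. Definition of the estimate

The estimate is that of Kohler and Sänger (2026), with the values $h=d$ (filter size) and $B_n=1$ (range of the initialization) from their theorem.

An image $x\neq0$ is normalized to $\tilde x=x/\|x\|$ and extended by zero to $\mathbb Z^2$. Convolution with a filter $v\in\mathbb R^{d\times d}$ and max-pooling give

$$o_v(x)=\max_{1\le i,j\le d}\ \sigma\Big(\sum_{r,s=1}^d v_{r,s}\cdot\tilde x_{i+r-1,\,j+s-1}\Big). \tag{3}$$

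The network $f_\vartheta$ computes (3) for $2m$ filters. It passes the results through $L=1+2\lceil\log_2m\rceil$ fully connected layers, each having $4m$ neurons with bias and activation function $\sigma$, and ends with a linear output neuron without bias. The fully connected part, including the output, has $W'\lesssim m^2\log m$ weights. The vector $\vartheta$ of all $W=2md^2+W'$ weights lies in $\Theta=[-1,1]^W$.

Set $g_\vartheta=T_1f_\vartheta$. We combine $K_n$ networks into

$$f_{(\mathbf w,\boldsymbol\vartheta)}(x)=\beta_n\sum_{k=1}^{K_n}w_k\cdot g_{\vartheta_k}(x).$$

Training starts from $\mathbf w^{(0)}=0$ and from $\vartheta^{(0)}_1,\dots,\vartheta^{(0)}_{K_n}$, which are uniformly distributed on $\Theta$ and independent of each other and of all data. The outer and inner weights are confined to the convex sets

$$\mathcal W=\Big\{\mathbf w\in[0,\infty)^{K_n}:\sum_kw_k\le1,\ \|\mathbf w\|^2\le\alpha_n\Big\},\qquad\mathcal B=\big\{\boldsymbol\vartheta\in\Theta^{K_n}:\|\boldsymbol\vartheta-\boldsymbol\vartheta^{(0)}\|\le1\big\}.$$

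The steps $t=0,\dots,t_n-1$ are divided into *epochs* of $n$ consecutive steps. In each epoch $j_t$ runs through an arbitrary permutation of $1,\dots,n$. With Euclidean projections, the updates are

$$\begin{aligned}\mathbf w^{(t+1)}&=\mathrm{Proj}_{\mathcal W}\Big(\mathbf w^{(t)}-\lambda_n\nabla_{\mathbf w}\varphi\big(Y_{j_t}f_{(\mathbf w^{(t)},\boldsymbol\vartheta^{(t)})}(X_{j_t})\big)\Big),\\ \boldsymbol\vartheta^{(t+1)}&=\mathrm{Proj}_{\mathcal B}\Big(\boldsymbol\vartheta^{(t)}-\lambda_n\nabla_{\boldsymbol\vartheta}\varphi\big(Y_{j_t}f_{(\mathbf w^{(t)},\boldsymbol\vartheta^{(t)})}(X_{j_t})\big)\Big).\end{aligned}$$

Where $\nabla_{\boldsymbol\vartheta}$ does not exist, any convention may be used. Finally,

$$\hat{\mathbf w}=\frac1{t_n}\sum_{t=0}^{t_n-1}\mathbf w^{(t)},\qquad\hat f_n=f_{(\hat{\mathbf w},\boldsymbol\vartheta^{(t_n)})},\qquad\hat C_n=\operatorname{sign}\hat f_n .$$

## 3. Main result

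The assumptions are those of Kohler and Sänger (2026).

**Assumption 1.** *Both templates vanish outside $[0,1]^2$ and satisfy $|f_l(u,v)-f_l(u',v')|\le C_L(|u-u'|+|v-v'|)$ on $\mathbb R^2$.*

**Assumption 2.** *The identity belongs to $\mathcal A$. For each $A\in\mathcal A$, the functions $f_0\circ A$ and $f_1\circ A$ vanish outside $[0,1]^2$, and both components of $A$ have partial derivatives bounded in absolute value by $C_{\mathcal A}$ on $\mathbb R^2$.*

**Assumption 3.** *There is a finite set $\mathcal A_d\subseteq\mathcal A$ with the following property. Each $A\in\mathcal A$ is within supremum distance $1/d$ of a map $A'(\cdot+i/d,\cdot+j/d)$, with $A'\in\mathcal A_d$ and $i,j\in\{1,\dots,d\}$, which itself meets the conditions on supports and derivatives in Assumption 2.*

The separation of the classes is measured by $D=\max\{D(f_0,f_1),D(f_1,f_0)\}$, where

$$D(f,g)=\frac1{\|g\|_2}\ \inf_{A,A'\in\mathcal A,\ a,s,s'\in\mathbb R}\big\|a\cdot f\circ A(\cdot+s,\cdot+s')-g\circ A'\big\|_2 .$$

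**Theorem 1.** *Let the data be generated by (1), and suppose that Assumptions 1–3 hold, that $m=|\mathcal A_d|\ge2$ and that $D^2>c_2/d$. Let $c_5>0$, and define $\hat C_n$ as in Section 2 with*

$$\alpha_n=\frac1{n\cdot d^4\cdot e^{2c_4(\log m)^2}},\qquad\beta_n=c_5\cdot\frac d2\cdot\log n,\qquad t_n=n^2K_n,\qquad\lambda_n=\frac1{t_n}.$$

*Let $c_2$, $c_4$ and then $c_3$ be sufficiently large. Then there is a constant $c_6$ such that the following holds for all $n\ge2$, with $R_n$ as in (2).*

**a)** *If $K_n\ge n\cdot\log n\cdot e^{c_3d^2m^2(\log m)^3}$, then*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le\min\big\{c_6R_n,\ (c_6R_n)^2\big\}.$$

**b)** *If $K_n\ge n^2\cdot e^{c_3d^2m^2(\log m)^3}$, then*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c_6^2\cdot d^4(\log d)^2\cdot m^2(\log m)^4\cdot\frac{\log n}n .$$

*None of the constants depends on $n$, $d$, $m$ or $K_n$.*

**Remark 1.** Part a) contains Theorem 1 of Kohler and Sänger (2026). They assume that the quotient of the two sides of the condition on $K_n$ tends to infinity. For given $d$ and $m$ this implies our condition for all large $n$, whatever the value of $c_3$. The stepsize $1/t_n$ is specified in their Theorem 2. The condition $m\ge2$ is implicit in their statement, since $R_n=0$ for $m=1$.

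**Remark 2.** By part b), stochastic gradient descent attains the same rate in $n$ as is known for empirical risk minimization. The loss of a factor $\sqrt n$ discussed in Remark 2 of Kohler and Sänger (2026) is therefore not a property of the training procedure.

**Remark 3.** Taking $a=0$ and the identity for $A'$ shows $D\le1$. So the separation condition implies $d>c_2$, and we may assume in the proofs that $d$ exceeds any given constant.

## 4. Proofs

### 4.1. A general result

We first show that training produces a margin. In this subsection the $g_\vartheta$ may be any functions with values in $[-1,1]$, and all we use about the inner weights is that they stay in $\mathcal B$.

**Theorem 2.** *Assume that*

$$|g_\vartheta(x)-g_{\vartheta'}(x)|\le\Lambda\cdot\|\vartheta-\vartheta'\|_\infty\qquad\text{for all }x\text{ and all }\vartheta,\vartheta'\in\Theta, \tag{4}$$

*and that $\Theta^*\subseteq\Theta$ is a set with $\kappa=\mathbf P\{\vartheta_1^{(0)}\in\Theta^*\}>0$ and*

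$$g_\vartheta(x)=y\qquad\text{for all }\vartheta\in\Theta^*,\ (x,y)\in\mathcal Z. \tag{5}$$

*Let $t_n=n^2K_n$, $\lambda_n=1/t_n$ and $\rho>0$, and suppose*

$$\frac2{\kappa K_n}\le\alpha_n\le\frac1{n\Lambda^2}\qquad\text{and}\qquad\delta:=ne^{1-\beta_n}+\frac n{\kappa K_n}+\frac{\beta_n^2}n\le e^{-\rho-4}. \tag{6}$$

*Then, with probability at least $1-1/n$,*

$$Y_i\cdot\hat f_n(X_i)\ge\rho\qquad\text{for all }i=1,\dots,n .$$

**Proof.** In the *first step of the proof* we fix the inner weights at their initial values. Define the linear functions $M_i(\mathbf w)=Y_if_{(\mathbf w,\boldsymbol\vartheta^{(0)})}(X_i)$. For $\mathbf w\in\mathcal W$ and $\boldsymbol\vartheta\in\mathcal B$, we get from (4), the Cauchy–Schwarz inequality and (6)

$$\big|Y_if_{(\mathbf w,\boldsymbol\vartheta)}(X_i)-M_i(\mathbf w)\big|\le\beta_n\Lambda\sum_kw_k\|\vartheta_k-\vartheta_k^{(0)}\|\le\beta_n\Lambda\sqrt{\alpha_n}\le\frac{\beta_n}{\sqrt n}\le1. \tag{7}$$

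The number $N$ of indices $k$ with $\vartheta_k^{(0)}\in\Theta^*$ is binomially distributed with mean $\kappa K_n$. By Chebyshev's inequality,

$$\mathbf P\{N<\kappa K_n/2\}\le\frac4{\kappa K_n}\le\frac{4\delta}n\le\frac1n .$$

From now on we assume $N\ge\kappa K_n/2$. The rest of the proof is deterministic. Let $\mathbf w^*$ have the entry $1/N$ at these $N$ indices and $0$ elsewhere. Then $\|\mathbf w^*\|^2\le2/(\kappa K_n)\le\alpha_n$, so $\mathbf w^*\in\mathcal W$. By (5), $M_i(\mathbf w^*)=\beta_n$ for all $i$.

In the *second step of the proof* we bound the average training loss. The function

$$\varphi_t(\mathbf w)=\varphi\big(Y_{j_t}f_{(\mathbf w,\boldsymbol\vartheta^{(t)})}(X_{j_t})\big)$$

is convex, its gradient has norm at most $\beta_n\sqrt{K_n}$, and $\varphi_t(\mathbf w^*)\le e^{1-\beta_n}$ by (7). Since the projection onto $\mathcal W$ does not increase distances,

$$\|\mathbf w^{(t+1)}-\mathbf w^*\|^2\le\|\mathbf w^{(t)}-\mathbf w^*\|^2-\frac2{t_n}\big(\varphi_t(\mathbf w^{(t)})-\varphi_t(\mathbf w^*)\big)+\frac{\beta_n^2K_n}{t_n^2}.$$

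Summing over $t$ and using $\mathbf w^{(0)}=0$ gives

$$\frac1{t_n}\sum_{t=0}^{t_n-1}\varphi_t(\mathbf w^{(t)})\le e^{1-\beta_n}+\frac{\|\mathbf w^*\|^2}2+\frac{\beta_n^2}{2n^2}\le\frac\delta n. \tag{8}$$

In the *third step of the proof* we consider a single sample point. Fix $i$. For a step $s$, let $t$ be the unique step in the same epoch with $j_t=i$. Each step moves $\mathbf w$ by at most $\beta_n\sqrt{K_n}/t_n$, and $M_i$ has Lipschitz constant $\beta_n\sqrt{K_n}$. Hence

$$|M_i(\mathbf w^{(s)})-M_i(\mathbf w^{(t)})|\le\frac{n\beta_n^2K_n}{t_n}=\frac{\beta_n^2}n\le1,$$

and (7) yields $\varphi(M_i(\mathbf w^{(s)})+2)\le\varphi_t(\mathbf w^{(t)})$. Each $t$ with $j_t=i$ arises from exactly $n$ steps $s$. By (7), Jensen's inequality and (8),

$$\varphi\big(Y_i\hat f_n(X_i)+3\big)\le\varphi\big(M_i(\hat{\mathbf w})+2\big)\le\frac1{t_n}\sum_{s=0}^{t_n-1}\varphi\big(M_i(\mathbf w^{(s)})+2\big)\le\frac n{t_n}\sum_{t:\,j_t=i}\varphi_t(\mathbf w^{(t)})\le\delta .$$

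Since $\delta\le e^{-\rho-4}\le\varphi(\rho+3)$ and $\varphi$ is strictly decreasing, the assertion follows. □

### 4.2. Bound on the approximation error

We now verify (4) and (5) under the assumptions of Theorem 1, starting with the filters.

**Lemma 1.** *There is a constant $c_7\lesssim1$ such that the following holds if $c_2$ is sufficiently large.*

**a)** *For all $(x,y)\in\mathcal Z$ and $(i,j)\in\mathbb Z^2$ we have $|\tilde x_{i+1,j}-\tilde x_{i,j}|\le c_7/d^2$.*

**b)** *There are filters $v(l,A')\in[0,1/2]^{d\times d}$, for $l\in\{0,1\}$ and $A'\in\mathcal A_d$, such that for all $(x,y)\in\mathcal Z$*

$$y\cdot\Big(\max_{A'\in\mathcal A_d}o_{v(1,A')}(x)-\max_{A'\in\mathcal A_d}o_{v(0,A')}(x)\Big)\ge c_7+2. \tag{9}$$

**Proof.** Multiplying a template by a positive number changes neither $\mathcal Z$ nor $D$. After adjusting $C_L$ we may thus assume $\|f_0\|_\infty=\|f_1\|_\infty=1$.

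Let $\mathcal F_l$ consist of all translates of the functions $f_l\circ A$, $A\in\mathcal A$, by vectors in $d^{-1}\mathbb Z^2$. Every $F\in\mathcal F_l$ vanishes outside a square of $d\times d$ pixels and satisfies the Lipschitz condition of Assumption 1 with constant $C=2C_LC_{\mathcal A}$. Its maximum is $1$, because $A$ is onto. So $F\ge1/2$ on an $\ell_1$-ball of radius $1/(2C)$, and

$$b\le\|F\|_2\le1\qquad\text{with }b=1/(3C).$$

Let $\bar F$ be the step function with pixel values $\bar F_{i,j}$. Then $\|\bar F-F\|_2\le2C/d$, which is at most $b/2$ by Remark 3. The array

$$u_F=\Big(\frac{\bar F_{i,j}}{d\,\|\bar F\|_2}\Big)_{(i,j)\in\mathbb Z^2}$$

therefore has norm one and entries in $[0,2/(bd)]$, and neighbouring entries differ by at most $2C/(bd^2)$. An image $x$ generated from $F=f_l\circ A$ has $\tilde x=u_F$. This proves a) with $c_7=2C/b$.

For b), write $F^\circ=F/\|F\|_2$. By the triangle inequality, any nonzero $F,G\in L^2(\mathbb R^2)$ satisfy

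$$\|F^\circ-G^\circ\|_2\le2\|F-G\|_2/\|F\|_2. \tag{10}$$

For $F,G\in\mathcal F_0\cup\mathcal F_1$ we apply this to the pairs $(F,\bar F)$ and $(G,\bar G)$ and obtain

$$\langle u_F,u_G\rangle=\int(\bar F)^\circ(\bar G)^\circ=\int F^\circ G^\circ+O(1/d)=1-\tfrac12\|F^\circ-G^\circ\|_2^2+O(1/d). \tag{11}$$

If $F\in\mathcal F_0$ and $G\in\mathcal F_1$, then with $a=\|G\|_2/\|F\|_2$

$$\|F^\circ-G^\circ\|_2=\frac{\|aF-G\|_2}{\|G\|_2}\ge D(f_0,f_1)\cdot\|f_1\|_2\ge b\cdot D(f_0,f_1).$$

Here we used the translation invariance of the norm and $f_1\in\mathcal F_1$. Exchanging the two classes gives

$$\|F^\circ-G^\circ\|_2\ge bD\qquad(F\in\mathcal F_0,\ G\in\mathcal F_1). \tag{12}$$

Given $l$ and $A'\in\mathcal A_d$, let $H\in\mathcal F_l$ be the translate of $f_l\circ A'$ for which the first nonzero row and the first nonzero column of $u_H$ have index $1$. Then $u_H$ vanishes outside $\{1,\dots,d\}^2$, and we set

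$$v(l,A')=\frac{bd}4\cdot u_H\in[0,1/2]^{d\times d}.$$

For this filter, the sum in (3) at position $(i,j)$ equals $\frac{bd}4\langle\tilde x,u_G\rangle\ge0$, where $G\in\mathcal F_l$ is the translate of $H$ whose first nonzero row and column are $i$ and $j$. Every translate of $f_l\circ A'$ by a vector in $d^{-1}\mathbb Z^2$ which vanishes outside $[0,1]^2$ occurs in this way.

Now let $x$ be generated from $F=f_l\circ A$. By Assumptions 1 and 3, some filter of class $l$ and some position give a function $G$ with $\|F-G\|_2\le2C_L/d$. Hence (10) and (11) imply

$$\max_{A'}o_{v(l,A')}(x)\ge\frac{bd}4-O(1).$$

For the other class, (11) and (12) imply

$$\max_{A'}o_{v(1-l,A')}(x)\le\frac{bd}4-\frac{b^3dD^2}8+O(1).$$

The difference is at least $b^3c_2/8-O(1)$, which exceeds $c_7+2$ for large $c_2$. □

**Lemma 2.** *Let $\Lambda=d\cdot(9m)^{L+1}$. Then $|f_\vartheta(x)-f_{\vartheta'}(x)|\le\Lambda\|\vartheta-\vartheta'\|_\infty$ for all $x\ne0$ and $\vartheta,\vartheta'\in\Theta$. In particular, (4) holds.*

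**Proof.** Let $\varepsilon=\|\vartheta-\vartheta'\|_\infty$. Since $\sum_{i,j}|\tilde x_{i,j}|\le d$, the pooled values (3) of the two networks are bounded by $d$ and differ by at most $d\varepsilon$.

Suppose the values in some layer are bounded by $S\ge1$ and differ by at most $S\varepsilon$. Then those in the next layer are bounded by $4mS+1\le9mS$ and differ by at most $4m\cdot2S\varepsilon+\varepsilon\le9mS\varepsilon$. Apply this to the $L$ hidden layers and to the output. Finally, $T_1$ has Lipschitz constant one. □

Note that $\log\Lambda\lesssim\log d\cdot(\log m)^2$.

**Lemma 3.** *There is a set $\Theta^*$ which satisfies (5) and has $\log(1/\kappa)\lesssim d^2m^2(\log m)^3$.*

**Proof.** We first choose the fully connected part such that it computes the difference of maxima in (9). Its inputs are nonnegative, and for $z,z'\ge0$

$$\max\{z,z'\}=\sigma\big(\sigma(z-z')+\sigma(z')\big),\qquad z=\sigma(z).$$

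So two layers of width at most $r$ reduce $r$ nonnegative numbers to $\lceil r/2\rceil$ numbers with the same maximum. After $2\lceil\log_2m\rceil$ layers both maxima are computed. The last hidden layer copies them, and the output neuron subtracts them. All these weights lie in $\{-1,0,1\}$, unused ones being zero.

For fixed $d$ it would now suffice to perturb every weight by at most $1/\Lambda$. To get a constant independent of $d$, we give the filters more room. Replace each filter $v$ of Lemma 1 by any filter with entries

$$v_{r,s}+\zeta_{r,s}-\zeta_{r-1,s},\qquad\text{where }\zeta\in[-1/4,1/4]^{d\times d}\text{ and }\zeta_{0,s}=0 .$$

These entries lie in $[-1,1]$. The linear part of this map in $\zeta$ is triangular with unit diagonal, so such filters fill a fraction $4^{-d^2}$ of $[-1,1]^{d\times d}$. By summation by parts (note that $\tilde x_{i+d,\cdot}=0$) and Lemma 1 a), each sum in (3) changes by

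$$\Big|\sum_{r,s=1}^d\zeta_{r,s}\big(\tilde x_{i+r-1,\,j+s-1}-\tilde x_{i+r,\,j+s-1}\big)\Big|\le\frac{c_7}4 .$$

Thus the left-hand side of (9) is still at least $2$.

Next, change each of the other $W'$ weights by at most $1/\Lambda$ within $[-1,1]$, and let $\Theta^*$ be the set of all weight vectors obtained. By Lemma 2, every $\vartheta\in\Theta^*$ satisfies $yf_\vartheta(x)\ge1$ on $\mathcal Z$, which is (5). Moreover,

$$\log(1/\kappa)\le2md^2\log4+W'\log(2\Lambda)\lesssim d^2m^2(\log m)^3 .\qquad\square$$

### 4.3. Generalization error

We use the inequality of Hoeffding (1963) in the following form. If $S$ is the mean of $q$ independent random variables with values in $[-\beta,\beta]$, then $\mathbf P\{|S-\mathbf ES|\ge z\}\le2e^{-qz^2/(2\beta^2)}$ for $z>0$.

Let $\mu$ be the distribution of $(X,Y)$.

**Lemma 4.** *Let $n\ge2$, $0<\rho\le\beta_n$ and $\tau=\beta_n/\rho$. With probability at least $1-1/n$, every function $f=f_{(\mathbf w,\boldsymbol\vartheta)}$ with $\mathbf w\in\mathcal W$, $\boldsymbol\vartheta\in\Theta^{K_n}$ and $\min_iY_if(X_i)\ge\rho$ satisfies*

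$$\mu\{(x,y):yf(x)\le0\}\lesssim\tau^2\cdot W\cdot\log(\tau\Lambda)\cdot\frac{\log n}n .$$

**Proof.** Divide $\Theta$ into $\lceil4\tau\Lambda\rceil^W$ congruent cubes. Let $\mathcal G$ consist of the zero function and the functions $\beta_ng_\vartheta$ with $\vartheta$ the centre of a cube. Put

$$q=\lceil32\tau^2\log(5n)\rceil,\qquad\varepsilon=\frac{q\log|\mathcal G|+\log n}n,$$

and let $\mathcal G_q$ be the set of averages of $q$ elements of $\mathcal G$, repetitions allowed.

A fixed $G$ with $\mu\{yG(x)\le\rho/2\}>\varepsilon$ satisfies $\min_iY_iG(X_i)>\rho/2$ with probability at most $e^{-n\varepsilon}$. So, outside an event of probability at most $|\mathcal G|^qe^{-n\varepsilon}=1/n$, we have for all $G\in\mathcal G_q$

$$\min_iY_iG(X_i)>\rho/2\quad\Longrightarrow\quad\mu\{yG(x)\le\rho/2\}\le\varepsilon. \tag{13}$$

Fix a sample for which (13) holds, and a function $f$ as in the lemma. Move each $\vartheta_k$ to the centre of its cube, and give the remaining weight $1-\sum_kw_k$ to the zero function. By Lemma 2, this yields a convex combination of elements of $\mathcal G$ which is uniformly within $\rho/4$ of $f$.

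Draw $q$ elements of $\mathcal G$ independently according to the weights of this combination, and let $G$ be their average. By Hoeffding's inequality, any given point belongs to the random set

$$E=\{x:|G(x)-f(x)|\ge\rho/2\}$$

with probability at most $2e^{-q/(32\tau^2)}\le2/(5n)$. Hence

$$|\{i:X_i\in E\}|+n\cdot\mu\{(x,y):x\in E\}$$

has expectation at most $4/5$, and it is less than $1$ for some $G\in\mathcal G_q$. For this $G$, no $X_i$ lies in $E$, so $Y_iG(X_i)>\rho/2$ for all $i$. Now (13) gives

$$\mu\{yf(x)\le0\}\le\mu\{yG(x)\le\rho/2\}+\mu\{x\in E\}\le\varepsilon+\frac1n .$$

Since $q\lesssim\tau^2\log n$ and $\log|\mathcal G|\lesssim W\log(\tau\Lambda)$, the assertion follows. □

### 4.4. Proof of Theorem 1

Any probability $p$ satisfies $p\le\sqrt p$, so in a) it suffices to prove the bound $(c_6R_n)^2$. For large $c_6$, this bound and the one in b) exceed $1$ unless $d^4\le n$ and $n$ is larger than any given constant. We therefore assume both.

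Set $\rho=\log\log n$ in case a) and $\rho=\frac14\log n$ in case b). In both cases

$$1\le\rho\le\tfrac14\log n\qquad\text{and}\qquad K_n\ge n\cdot e^\rho\cdot e^{c_3d^2m^2(\log m)^3}.$$

We check (6), with $\Lambda$ from Lemma 2 and $\Theta^*$ from Lemma 3. For large $c_4$ we have $\Lambda\le d\cdot e^{c_4(\log m)^2}$, and hence $\alpha_n\le1/(n\Lambda^2)$. For large $c_3$, Lemma 3 gives

$$\kappa K_n\ge\max\{2/\alpha_n,\ n\cdot e^{\rho+5}\}.$$

By Remark 3 we have $\beta_n\ge2\log n$. Together with $d^4\le n$ this yields

$$ne^{1-\beta_n}+\frac{\beta_n^2}n\le\frac en+\frac{c_5^2(\log n)^2}{\sqrt n}\le e^{-5}n^{-1/4}\le e^{-\rho-5}.$$

Thus $\delta\le2e^{-\rho-5}\le e^{-\rho-4}$, and (6) holds.

The conclusions of Theorem 2 and Lemma 4 hold simultaneously with probability at least $1-2/n$. The pair $(X,Y)$ is independent of $\hat f_n$, and $Y\ne\hat C_n(X)$ implies $Y\hat f_n(X)\le0$. With $\tau=\beta_n/\rho$ we conclude

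$$\mathbf P\{Y\ne\hat C_n(X)\}\lesssim\tau^2\cdot W\cdot\log(\tau\Lambda)\cdot\frac{\log n}n .$$

In case a) we have $\log(\tau\Lambda)\lesssim\rho\log\Lambda$, so $\tau^2\log(\tau\Lambda)\lesssim d^2(\log n)^2\log\Lambda$. In case b) we have $\tau=2c_5d$, so $\tau^2\log(\tau\Lambda)\lesssim d^2\log\Lambda$. Since

$$W\log\Lambda\lesssim d^2\log d\cdot m^2(\log m)^3,$$

both assertions follow. □
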